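# The Dimension Dependence of Valid Thresholds for Mutual Neighborhood Clustering

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Smith's estimate of the threshold at which the mutual neighborhood clustering algorithm (MNCA) leaves $N$ uniform random points in one cluster grows like $2\ln N$ in every dimension $K$. This note finds the true threshold for the hypercube, to within a factor $1+o(1)$, when $K\to\infty$ and $K^2=o(\ln N)$. If $K^2\ln K=o(\ln N)$, it is an explicit constant, about 1.245, times $(\log_2 e)^K(\ln N)/K$, and the last spurious clusters occur at the three-dimensional faces of the cube. When $K\to\infty$ and $K\ln K=o(\ln N)$, the least threshold that is valid for all convex supports is shown to have order exactly $2^K\ln N$.**

*Index Terms*— **Clustering, edge effects, near neighbor graphs, log-concavity.**

## I. Introduction

The MNCA [1] joins two points when the sum of their near neighbor ranks is at most a threshold $d$. Smith [2] asked how large $d$ must be before uniform data on a convex set forms a single cluster. His estimate neglects edge effects and replaces the threshold graph by a random graph, and it hardly depends on the dimension. We show that edge effects force every valid threshold to grow exponentially with the dimension, and we compute the growth.

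The closest rigorous results concern the mutual $k$-nearest neighbor graph. Brito *et al.* [3] showed that $k=O(\ln N)$ connects it in fixed dimension. In a square, the threshold lies between $0.7209\ln N$ [4] and $0.9684\ln N$ [5]. For smooth supports in $K$ dimensions, Maier *et al.* [6] require $k$ of order $4^K\ln(8^KN)$. We know of no published sharp constant for a cube, and of no published lower bound for uniform data that is exponential in $K$. Our results hold for that graph as well.

## II. Approach

Random data will mean $N$ independent uniform points in a convex body in $\mathbb R^K$. Let $D$ be the least threshold at which the MNCA returns one cluster. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put

$$q=\ln 2,\qquad A=\frac1q\int_0^\infty \frac{y^2\varphi(y)}{\Phi(y)}\,dy\approx0.802,\qquad \Lambda=\frac{\ln N}{K},\qquad \tau=\frac{K^2\ln K}{\ln N},$$

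$$d^*=\frac{\Lambda}{A}\,\max_{j=0,1,2,\dots}(j-\tau)\,q^{\,j-K}.\tag{1}$$

We write w.h.p. for "with probability tending to one."

*Theorem 1:* Let the support be $[0,1]^K$, with $K\to\infty$ and $K^2=o(\ln N)$. Then $D/d^*\to1$ in probability. If also $\tau\to0$, then

$$d^*\sim\frac{3q^3}{A}\,\frac{(\log_2e)^K}{K}\,\ln N.\tag{2}$$

In that case there is a nonrandom $\delta=N^{-(1+o(1))/K}$ such that w.h.p., for all $d\ge0.98d^*$, every cluster except at most one contains a point with exactly three coordinates in $(\delta,1-\delta)$.

*Theorem 2:* Let $K\to\infty$ and $K\ln K=o(\ln N)$. For every sequence of convex supports, $D\le7\cdot2^K\ln N$ w.h.p. For some sequence of convex supports, $D\ge c\,2^K\ln N$ w.h.p., where $c>0$ is an absolute constant.

The lower bounds produce a point that is among the $d$ nearest neighbors of no other point, an obstruction used in the plane in [4]. The faces of each dimension $j$ compete to supply such a point, as they do for distance threshold graphs [7]. The main work is to compute the volume of the region that must be empty, and to show that essentially the same volume controls connectivity.

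## III. The MNCA in Terms of Volumes

If $y$ is the $n$th nearest neighbor of $x$, write $n(x,y)=n$. The graph $G_d$ joins $x$ and $y$ when $n(x,y)+n(y,x)\le d$, and its components are the clusters. It is a subgraph of the mutual $d$-nearest neighbor graph. In view of the form of our lower bounds, both theorems therefore also give the thresholds for connectivity of that graph and for strong connectivity of the directed near neighbor graph.

Let $S(x,r)$ be the closed ball of radius $r$ about $x$, let $\mu$ be Lebesgue measure, and let $S_K=\mu(S(0,1))$. Let $p(x,y)$ be the probability content of $S(x,|x-y|)$. The next two lemmas hold for samples from any density.

*Lemma 1:* Fix $\varepsilon\in(0,1)$ and let $t/\ln N\to\infty$. W.h.p., for all distinct data points $x,y$:

- if $N(p(x,y)+p(y,x))\le t$, then $n(x,y)+n(y,x)\le(1+\varepsilon)t$;
- if $Np(y,x)>t$, then $n(y,x)>(1-\varepsilon)t$.

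*Proof:* Given the two points, $n(x,y)-1$ is binomial with parameters $N-2$ and $p(x,y)$. By Chernoff bounds, each assertion fails with probability $O(e^{-c\varepsilon^2t})$. Sum over pairs. ∎

*Lemma 2:* Let $U_1,\dots,U_M$ be disjoint sets, each of probability $u=o(1)$, and let $\Pi_i\subset U_i$ have probability $u'$. If $MNu'(1-u)^{N-1}\to\infty$, then w.h.p. some $U_i$ contains exactly one data point, and that point is in $\Pi_i$.

*Proof:* Each of these $M$ events has probability $a=Nu'(1-u)^{N-1}$. Two occur together with probability $N(N-1)u'^2(1-2u)^{N-2}\le a^2/(1-u)^2$. Apply Chebyshev's inequality. ∎

## IV. Assumptions

All ranks are computed, with no truncation of the neighbor lists. Sections V and VI assume the hypotheses of Theorem 1, so that $K=o(\Lambda)$ and $\tau=o(\ln K)$. Inequalities are asserted for sufficiently large $K$. The letters $c,C$ denote positive absolute constants that may change from line to line.

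We quote three facts.

- **F1** Marginals of log-concave functions are log-concave [8].
- **F2** A real random variable with a log-concave density and standard deviation $\sigma$ is at least its mean with probability at least $1/e$. Its density is at most $1/\sigma$ everywhere and at least $1/(8\sigma)$ at the mean [9].
- **F3** If log-concave densities converge weakly to a continuous density, they converge uniformly [10].

## V. Derivation

Put $h=\varphi/\Phi$ and $w=-\ln h$. Since $\int_0^\infty h=q$, the function $h/q$ is the density of a law $\nu$ on $[0,\infty)$, with second moment $A$. Let $T=\exp(K\int w\,d\nu)$.

Fix $\theta>0$. Rescale the cube to $Q=[0,\ell]^K$ so that the intensity $\lambda=N/\ell^K$ satisfies $\lambda T=\theta d^*$. Write $v(x,y)=\mu(S(x,|x-y|)\cap Q)$, so that $Np=\lambda v$.

Taking $j=\lceil\tau\rceil+1$ for the lower bound gives

$$q^{\tau+2}\le\max_j\,(j-\tau)q^j\le2q^\tau.\tag{3}$$

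Hence $d^*/\ln N\to\infty$, and Lemma 1 applies with $t=\lambda T$. Also

$$\ln\lambda=o(\Lambda),\qquad \ell\ge e^K,\qquad j\ln\ell=j\Lambda+o(\Lambda)\quad(0\le j\le K).\tag{4}$$

Let $O_j=\mathbb R^j\times[0,\infty)^{K-j}$. Define $r_0$ by $S_Kr_0^K=T/4$ and put $R=4r_0$. Both radii have order $\sqrt K$. A ball of radius $R$ centered in $Q$, or in $O_j$, meets that set in volume at least $2^{-K}S_KR^K>2T$.

The *depths* of $x\in Q$ are the numbers $\min(x_i,\ell-x_i)$. Let $j(x)$ count the depths exceeding $K$. Let $s(x)$ be the sum of the other depths, each truncated at 1. For an *anchor* $x_0\in[\ell/4,3\ell/4]^K$, put

$$H(x)=\{y\in Q:\ |y-x_0|<|x-x_0|,\ \ v(x,y)+v(y,x)\le T\}.$$

The following theorem is proved in the next section.

*Theorem 3:*

(a) For $y\in O_j$ let $F(y)=\mu(S(y,|y|)\cap O_j)$. If $j=o(K)$, then for all $t>0$,
$$\mu\{y\in O_j:F(y)\le t\}=(A+o(1))\,q^{K-j}\,t.$$

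(b) If $|x-x_0|>r_0$, then $\mu(H(x))\ge cK^{-1}q^Ke^{c(j(x)+s(x))}T$.

(c) Uniformly over anchors and over $x$ with $j(x)+s(x)\le\ln^2K$,
$$\mu(H(x))\ge(A-o(1))\,q^{K-j(x)}e^{cs(x)}\,T.$$

### A. The Lower Bound

Let $\theta<1$, and choose $\varepsilon\in(0,1)$ with $(1+\varepsilon)\theta<1$. Let $j$ attain the maximum in (1), and put $z=j-\tau$. The function $zq^z$ is unimodal with its peak at $2.72\ldots$, so $1\le z\le4$.

Call $a$ a *site* if its first $j$ coordinates are multiples of $K$ in $[K,\ell-K]$ and its other coordinates vanish. By (4), there are $M\ge e^{j\Lambda-o(\Lambda)}$ sites. Put

$$\Pi_a=a+[0,1/\Lambda]^K,\qquad U_a=a+\{y\in O_j:F(y)\le(1+\varepsilon)T\}.$$

Then $\Pi_a\subset U_a\subset S(a,R)\cap Q$, and the $U_a$ are disjoint. Since $K=o(\Lambda)$,

$$\ln\mu(\Pi_a)=-K\ln K-K\ln(\Lambda/K)=-\tau\Lambda-o(\Lambda).$$

Theorem 3(a) gives $\lambda\mu(U_a)=(1+\varepsilon+o(1))\theta z\Lambda$. The expectation in Lemma 2 is thus at least

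$$\exp\{(1-(1+\varepsilon)\theta)z\Lambda-o(\Lambda)\}\to\infty.$$

So w.h.p. some data point $x\in\Pi_a$ is alone in $U_a$.

Suppose that $y\in Q$ satisfies $v(y,x)\le T$, and let $r=\max(|x-y|,r_0)$. Then $\mu(S(y,r)\cap Q)\le T$ and $r\le R$. Moreover,

$$|y-a|\le r+\sqrt K/\Lambda\le(1+C/\Lambda)r.$$

By convexity of $Q$,

$$\mu(S(y,|y-a|)\cap Q)\le(1+C/\Lambda)^KT\le(1+\varepsilon)T.$$

The sets $Q$ and $a+O_j$ agree inside $S(a,4R)$, so $y\in U_a$.

Every data point $y\ne x$ therefore has $v(y,x)>T$. By Lemma 1, $n(y,x)>(1-\varepsilon)\theta d^*$ for all of them. Since $(1-\varepsilon)\theta$ can be taken arbitrarily close to 1, this proves the lower bound.

### B. The Upper Bound

W.h.p. one of the first $3^K$ data points lies in $[\ell/4,3\ell/4]^K$. We condition on one specified point being such an anchor $x_0$. The conditional failure probabilities below are $e^{-\Omega(\Lambda)}$, uniformly in $x_0$, so they can be summed over the $3^K$ choices.

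Call a data point $x$ *stuck* if $|x-x_0|>r_0$ and $H(x)$ contains no data point. Fix $\theta'>\theta$ and let $d\ge\theta'd^*$. On the event of Lemma 1, any point $x\ne x_0$ that is not stuck has a neighbor in $G_d$ closer to $x_0$. If $|x-x_0|\le r_0$, that neighbor is $x_0$ itself. Thus every cluster that misses $x_0$ contains a stuck point.

The expected number of stuck points in a set $Z\subset Q\setminus S(x_0,r_0)$ is at most

$$\lambda\int_Z\exp\{-(1-2/N)\lambda\mu(H(x))\}\,dx.\tag{5}$$

Where $j(x)+s(x)>\ln^2K$, Theorem 3(b) and (3) give $\lambda\mu(H(x))\ge K\ln N$. This region contributes at most $N^{1-K/2}$.

Divide the rest into $O(\ln^4K)$ classes, according to $j(x)=j$ and $k-1\le s(x)<k$. In one class, fewer than $k$ depths lie in $(1,K]$. At least $K-\ln^2K$ depths are at most 1, and these have sum less than $k$. The formula for the volume of a simplex bounds the volume of the class by

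$$\frac{6^K\ell^jK^kk^K}{\lfloor K-\ln^2K\rfloor!}=\exp\{z\Lambda+K\ln k+o(\Lambda)\},\qquad z=j-\tau.$$

Put $\eta=\max(z,q^{2-z})$. Suppose that, for a fixed $\varepsilon>0$,

$$\theta Ad^*q^{K-j}\ge(1+3\varepsilon)\eta\Lambda.\tag{6}$$

By Theorem 3(c) and $K=o(\Lambda)$, the exponent in (5) has absolute value at least

$$(1+2\varepsilon)\eta\Lambda e^{c(k-1)}\ge(1+\varepsilon)\eta\Lambda+K\eta k.$$

Also $\ln k-\eta k\le-\ln\eta\le2+|z|$. The class therefore contributes at most

$$\exp\{\Lambda[z-(1+\varepsilon)\eta+o(1)(2+|z|)]\}.$$

If $z\le-1$, the bracket is at most $-1/2$. If $z>-1$, then $\eta\ge\max(z,q^3)$, and the bracket is at most $-\varepsilon q^3/2$. So w.h.p. no class satisfying (6) contains a stuck point.

By (1) and (3), $Ad^*q^{K-j}\ge\eta\Lambda$. For $\theta>1$, condition (6) thus holds for all $j$, and $G_d$ is connected. This proves $D/d^*\to1$.

Finally, let $\tau\to0$. The largest value of $jq^j$ is $3q^3=0.9990\ldots$, and the next is $2q^2=0.9609\ldots$. This gives (2). It also gives (6) for $\theta=0.97$ and every $j\ne3$. For this $\theta$, all stuck points have $j(x)=3$ w.h.p. Taking $\theta'=0.98$ and $\delta=K/\ell$ completes the proof of Theorem 1. ∎

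## VI. Mutual Near Neighbors at a Corner

We prove Theorem 3. In the $j$ unrestricted coordinates of $O_j$, read $\Phi=1$, $h=0$ and $w=-\ln\varphi$. In either kind of coordinate,

$$w'(y)=y+h(y),\qquad w''(y)=1+h'(y)=1-h(y)(y+h(y))\in(0,1].$$

Positivity holds because $w''(y)$ is the variance of a standard normal variable conditioned to exceed $-y$.

### A. The Volume of a Ball

We use exponential tilting. For $y\in O_j$, let $V(y,r)=\mu(S(y,r)\cap O_j)$. Let $\xi$ be a standard normal vector conditioned on $y+\xi\in O_j$, and let $\zeta$ be an independent standard exponential variable. Let $f_y$ be the density of $\zeta+|\xi|^2/2$. Computing the convolution gives

$$V(y,r)=e^{r^2/2}(2\pi)^{K/2}\prod_i\Phi(y_i)\ f_y(r^2/2).\tag{7}$$

Here $f_y\le1$. By F1, applied to the convex set $\{(x,t):x\in O_j,\ |x-y|^2\le2t\}$, the density $f_y$ is log-concave.

The $\xi_i$ are independent. Integration by parts gives

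$$E\xi_i^2=1-y_ih(y_i),\qquad \operatorname{Var}\xi_i^2=2-y_iw'(y_i)+y_i^2w''(y_i).$$

This variance is positive and continuous in $y_i$ and tends to 2 at infinity, so it lies between two positive constants. Let $\Gamma(y)=\sum_i\operatorname{Var}\xi_i^2$. The sixth moments of the $\xi_i$ are bounded. Lyapunov's central limit theorem and F3, applied along an arbitrary sequence of points $y$, show that uniformly in $y$,

$$\sup f_y\ \sim\ f_y\big(E|\xi|^2/2\big)\ \sim\ \sqrt{\frac{2}{\pi\Gamma(y)}}.\tag{8}$$

### B. Proof of Part (a)

Put $W(y)=\exp\sum_iw(y_i)$. Then $\int_{O_j}dy/W(y)=q^{K-j}$. Let $Y$ have density $q^{j-K}/W$. Its coordinates are independent, and the restricted ones have law $\nu$. We compare this integral with the required volume, one ray at a time.

Define

$$b(y)=yw'(y)+y^2w''(y),\qquad B(y)=\sum_ib(y_i).$$

We have $y^2\le yw'\le b\le2yw'$. Since $yw'''(y)$ is bounded, we also have $|yb'|\le Cb$.

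Each ray from the origin contains a unique point $y^*$ with $\sum_iy_i^*w'(y_i^*)=K$. At that point,

$$|y^*|^2=E|\xi|^2,\qquad \Gamma(y^*)=B(y^*)\in[K,2K].$$

By (7) and (8), uniformly over rays,

$$F(y^*)\sim W(y^*)\sqrt{\frac{2}{\pi B(y^*)}}.\tag{9}$$

Let $\psi(u)=\ln W(e^uy^*)-\ln W(y^*)-Ku$. Then $\psi(0)=\psi'(0)=0$ and

$$\psi''(u)=B(e^uy^*)=B(y^*)e^{O(|u|)}.$$

Laplace's method, with the tails controlled by convexity of $\psi$, gives uniformly over rays

$$\int e^{-\psi(u)}du\sim\sqrt{2\pi/B(y^*)}.\tag{10}$$

Per unit solid angle, the set $\{F\le t\}$ has volume $t|y^*|^K/(KF(y^*))$, because $F$ is homogeneous of degree $K$. The integral of $1/W$ per unit solid angle is $|y^*|^KW(y^*)^{-1}\int e^{-\psi}$. By (9) and (10), the ratio of these quantities is $(1+o(1))\,tB(y^*)/(2K)$. Thus for any measurable union $\mathcal C$ of rays,

$$\mu\{y\in\mathcal C:F(y)\le t\}=(1+o(1))\,t\,q^{K-j}\,E\!\left[\frac{B(Y^*)}{2K};\ Y\in\mathcal C\right].$$

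Write $Y=e^uY^*$. Given the ray, $u$ has density proportional to $e^{-\psi}$, so

$$u=O_P(K^{-1/2}),\qquad \psi(u)=O_P(1).\tag{11}$$

Hence $B(Y^*)/B(Y)\to1$ in probability. By the law of large numbers, $B(Y)/K\to\int b\,d\nu$. Now $b=2y^2+yh+y^2h'$, and

$$\int_0^\infty(yh+y^2h')h\,dy=\big[y^2h^2/2\big]_0^\infty=0.$$

So $\int b\,d\nu=2A$. Bounded convergence gives

$$\mu\{y\in\mathcal C:F(y)\le t\}=(A+o(1))q^{K-j}t\quad\text{whenever }P(Y\in\mathcal C)\to1.\tag{12}$$

The error does not depend on $t$. This proves (a). ∎

### C. Proof of Part (b)

First suppose that $r_0<|x-x_0|\le K^2$. Then $S(x,r_0)\subset Q$. Up to a null set, $H(x)$ contains the intersection of two balls of radius $r_0$ whose centers are $r_0$ apart. The double cone inscribed in this intersection has volume

$$K^{-1}S_{K-1}(\sqrt3/2)^{K-1}r_0^K\ge(\sqrt3/2)^KT/(8K).$$

Since $\sqrt3/2>q$ and $j(x)+s(x)\le K$, part (b) follows in this case.

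Now suppose that $|x-x_0|>K^2$. Reflect coordinates so that $x\le x_0$ coordinatewise. Then $x\in[0,3\ell/4]^K$ and $\sum_i\min(x_i,1)=j(x)+s(x)$. Work in $O_0\supset Q$, and for $\sigma>0$ define

$$W_\sigma(x,y)=\prod_i\frac{\sigma\,\Phi(\max(x_i,y_i)/\sigma)}{\varphi((y_i-x_i)/\sigma)}.$$

Scaling (7) and using $f_y\le1$ shows that $W_\sigma(x,y)$ bounds both $V(x,|x-y|)$ and $V(y,|x-y|)$. The function $\ln W_\sigma$ is convex in $y$, since $w''>0$ makes each of its terms a maximum of two convex functions.

We have $\int_{O_0}dy/W_\sigma(x,y)=\prod_ig(x_i/\sigma)$, where

$$g(z)=1-\frac1{2\Phi(z)}+\int_0^\infty\frac{\varphi(u)}{\Phi(z+u)}\,du.$$

Here $g(0)=q$, and

$$g'(z)=\int_0^\infty\varphi(u)\left[\frac{\varphi(z)}{\Phi(z)^2}-\frac{\varphi(z+u)}{\Phi(z+u)^2}\right]du>0.$$

This and $\Phi\le1$ give, respectively,

$$g(z)\ge qe^{c\min(z,1)},\qquad g(z)\ge\Phi(z).\tag{13}$$

Draw $y\in O_0$ with density proportional to $1/W_\sigma(x,y)$. The variables $u_i=(y_i-x_i)/\sigma$ are independent and log-concave. Their densities are at most $2\varphi/q$, so their variances are bounded below and their fourth moments are bounded above. Their means are nonnegative, since for $z\ge0$,

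$$\int_0^\infty\frac{u\varphi(u)}{\Phi(z+u)}\,du\ \ge\ \varphi(0)\ \ge\ \frac{\varphi(0)-\varphi(z)}{\Phi(z)}.$$

The last inequality is $1-\Phi(z)\le e^{-z^2/2}$.

The unit vector $a=(x_0-x)/|x_0-x|$ has nonnegative coordinates. Let

$$\mathcal P=\{y\in O_0:\langle a,y-x\rangle\ge K^{-1/2}\}.$$

By F1 and F2, $P(y\in\mathcal P)\ge1/e-o(1)\ge1/4$, uniformly for $\sigma$ in any fixed compact subinterval of $(0,\infty)$.

Condition on $y\in\mathcal P$, and add an independent standard exponential variable to $\ln W_\sigma(x,y)$. The sum has variance $O(K)$ and mean $K\ln\sigma+O(K)$, with absolute implied constants. Its density at $t$ is

$$\frac{e^{-t}\,\mu\{y\in\mathcal P:W_\sigma(x,y)\le e^t\}}{\int_{\mathcal P}dy/W_\sigma(x,y)},$$

which is log-concave by F1. By continuity, some $\sigma\in[1/C,C]$ makes the mean equal to $\ln(T/2)$. For this $\sigma$, F2 gives

$$\mu\{y\in\mathcal P:W_\sigma(x,y)\le T/2\}\ge cK^{-1/2}\,T\prod_ig(x_i/\sigma).$$

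Every $y$ in this set has $|y-x|\le R$, and so lies in $Q$. It also satisfies $v(x,y)+v(y,x)\le T$ and

$$|y-x_0|^2-|x-x_0|^2\le R^2-2K^{3/2}<0.$$

The set is therefore contained in $H(x)$, and (13) proves (b). ∎

### D. Proof of Part (c)

It suffices to treat an arbitrary sequence of admissible $x$ and $x_0$. Reflect coordinates as above. Let $J=\{i:x_i>\ln^{-3}K\}$, so that $|J|\le\ln^5K$, and put $n=K-|J|$. Write vectors as $y=(y',y'')$, where $y''$ holds the coordinates in $J$. Then

$$s_0:=\sum_{i\notin J}x_i\le\ln^2K,\qquad |x'|^2\le1/\ln K.$$

We use the objects $F,W,B,Y$ of Section VI-B for the orthant $[0,\infty)^n$. Let $\bar y>0$ be the mean of $\nu$. Call a ray *typical* if its point $y^*$ satisfies

$$|\ln F(y^*)-\ln T|\le K^{2/3},\qquad \sum_i\ln(2\Phi(y_i^*))\ge K/4,\qquad \langle x',y^*\rangle\ge\bar ys_0-\ln^{-1/4}K.\tag{14}$$

The ray through $Y$ is typical w.h.p. Indeed, $\int\ln(2\Phi)\,d\nu=q/2>1/4$, and Chebyshev's inequality gives

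$$\ln W(Y)=\ln T+O_P(\sqrt K),\qquad \sum_i\ln(2\Phi(Y_i))=Kq/2+O_P(\sqrt K),$$

$$\langle x',Y\rangle=\bar ys_0+O_P(\ln^{-1/2}K).$$

By (11), the same estimates hold for $Y^*$. By (9), $\ln F(Y^*)=\ln W(Y^*)+O(\ln K)$.

Fix $\varepsilon\in(0,1)$. Choose any $y''\ge0$ with $|y_i-x_i|\le\ln K$ for $i\in J$, and put

$$\Omega=W_1(x'',y''),\qquad t=(1-\varepsilon)\,Te^{\bar ys_0}/\Omega.$$

Then $\ln(t/T)=O(\ln^7K)$. Choose any $y'$ on a typical ray with $t/K\le F(y')\le t$. We claim that $y=(y',y'')\in H(x)$.

Write $y'=\sigma y^*$. Homogeneity of $F$ and (14) give $\sigma=1+O(K^{-1/3})$. It follows that $W_\sigma(x'',y'')\sim\Omega$ and

$$\frac{|y'-x'|^2}{2\sigma^2}\le\frac{|y^*|^2}{2}-\bar ys_0+o(1).$$

Let $r=|x-y|$. Apply (7) and (8) in dimension $K$ to $V(y,r)=\sigma^KV(y/\sigma,r/\sigma)$. Using $\Gamma(y/\sigma)\ge\Gamma(y^*)=B(y^*)$ and then (9), we obtain

$$\begin{aligned}V(y,r)&\le(1+o(1))\,\sigma^nW(y^*)\sqrt{\frac{2}{\pi B(y^*)}}\ e^{-\bar ys_0}\,\Omega\\&=(1+o(1))F(y')e^{-\bar ys_0}\Omega\ \le\ (1-\varepsilon+o(1))T.\end{aligned}$$

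For $V(x,r)$, use the same calculation with the bound 1 on the density in (7), which costs a factor $O(\sqrt K)$. Outside $J$, each $\Phi(y_i^*)$ is now replaced by $\Phi(x_i/\sigma)\le e^{x_i/\sigma}/2$. By (14),

$$V(x,r)\le C\sqrt K\,e^{s_0/\sigma-K/4}\,T=o(T).$$

Hence $r\le R$, $y\in Q$, and $v(x,y)+v(y,x)\le T$.

Since $\ln(2\Phi(z))\le z$, (14) also gives $\sum_iy_i^*\ge K/4$. Therefore

$$\langle x_0-x,y-x\rangle\ge\frac\ell5\cdot\frac{\sigma K}{4}-\ell s_0-\ell|J|\ln K>R^2.$$

So $y$ is closer to $x_0$ than $x$ is, and the claim follows.

For each $y''$, (12) shows that the permitted $y'$ have volume $(A+o(1))q^nt$. The integral of $1/\Omega$ over the permitted $y''$ is $(1-o(1))\prod_{i\in J}g(x_i)$, because each omitted tail contributes $O(e^{-(\ln^2K)/2})$. By (13),

$$\prod_{i\in J}g(x_i)\ge\Phi(K)^{j(x)}\,q^{|J|-j(x)}\,e^{c(s(x)-s_0)}.$$

Multiplying these estimates and letting $\varepsilon\downarrow0$ proves (c). ∎

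## VII. Examples

### A. Comparison With the Random Graph Estimate

In the Poisson model of [2], the reverse rank $m$ of an $n$th nearest neighbor is one plus the sum of two independent variables. One is binomial with parameters $n-1$ and $\beta_K\in(0,1)$. The other is Poisson, with mean $1-\beta_K$ times a gamma variable of shape $n$. So $m$ has mean $n+1-\beta_K$ and variance $2(1-\beta_K)n$.

Chebyshev's inequality now shows that the predicted number of edges of $G_d$ is $(1+o(1))Nd/4$ as $d\to\infty$, uniformly in $K$. A random graph needs $(1+o(1))(N/2)\ln N$ edges to be connected [11]. At any fixed significance level, the rule of [2] therefore gives $d\sim2\ln N$. Table I compares this with (2).

TABLE I
COEFFICIENT OF $\ln N$ IN THE TWO ASYMPTOTIC FORMULAS

| $K$ | 8 | 12 | 16 | 20 | 32 |
|---|---|---|---|---|---|
| Rule of [2] | 2 | 2 | 2 | 2 | 2 |
| Formula (2) | 2.9 | 8.4 | 27 | 95 | 4800 |

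These entries are leading terms and should not be used as critical values for small samples. The simulations in [2] lie well outside our asymptotic range, but they show the same trend. For $N=180$, the observed 0.99 quantile rises from 15 at $K=2$ to 24 at $K=8$, while the estimate stays at 21.

### B. Example: A Thin Wedge

We prove Theorem 2, beginning with the upper bound. Let $xy$ be an edge of the Euclidean minimum spanning tree. The open ball with diameter $xy$ contains no data point, which is the classical inclusion of this tree in the Gabriel graph. Contracting by $1/2$ toward either endpoint shows, for any convex support, that this ball has probability at least $2^{-K}\max(p(x,y),p(y,x))$.

If a pair has $N(p(x,y)+p(y,x))>6\cdot2^K\ln N$, its ball is therefore empty with probability $O(N^{-3})$. W.h.p. no such pair is a tree edge. Lemma 1 gives $D\le7\cdot2^K\ln N$.

For the lower bound, take the convex body

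$$\{(x_1,x_2,z)\in[0,\ell]\times[0,4]\times\mathbb R^{K-2}:\ |z|\le\eta x_2\}.$$

For fixed $N$, $K$ and $\ell$, as $\eta\downarrow0$ all ranks agree with those of the planar projections with probability tending to one. It thus suffices to treat the rectangle $Q=[0,\ell]\times[0,4]$ with law proportional to $\rho$, where $d\rho=x_2^{K-2}dx_1dx_2$ on the upper half plane.

Redefine $F(y)=\rho(S(y,|y|))$. For the unit vector $e_\theta$ at angle $\theta\in[-\pi/2,\pi/2]$ from the vertical,

$$F(e_\theta)=\frac{2^K}{K}\int_{-\pi/2}^{\pi/2}\max(\cos(\omega-\theta),0)^K\cos^{K-2}\omega\,d\omega.$$

For $\omega=\theta/2+\chi$ with $|\chi|\le K^{-1/2}$,

$$\cos(\omega-\theta)\cos\omega=\cos^2(\theta/2)-\sin^2\chi\ge(1-2/K)\cos^2(\theta/2).$$

Hence $F(e_\theta)\ge c\,2^KK^{-3/2}\cos^{2K}(\theta/2)$. Also $\cos\theta/\cos^2(\theta/2)=1-\tan^2(\theta/2)\le e^{-\theta^2/4}$. It follows that, for an absolute constant $C_0$,

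$$\rho\{F\le t\}=t\int_{-\pi/2}^{\pi/2}\frac{\cos^{K-2}\theta}{KF(e_\theta)}\,d\theta\le C_02^{-K}t.\tag{15}$$

Let $T=\rho(S(0,1))=K^{-O(1)}$. Choose $\ell$ so that $\lambda=N/\rho(Q)$ satisfies

$$\lambda T=2^K(\ln N)/(4C_0).$$

Then $\lambda=N^{o(1)}$ and $\ell=N^{1-o(1)}$. At the sites $a=(4i,0)$ with $4\le4i\le\ell-4$, put

$$\Pi_a=a+[0,K^{-2}]^2,\qquad U_a=a+\{F\le2T\}.$$

A disk of radius $r$ centered in the upper half plane has $\rho$-measure at least $r^KT$. Enlarging its radius by a factor $\kappa\ge1$ multiplies its measure by at most $\kappa^K$. In particular, the $U_a$ are disjoint subsets of $Q$.

We have $\Pi_a\subset U_a$ and $\rho(\Pi_a)=K^{-2K}/(K-1)=N^{-o(1)}$. By (15), $\lambda\rho(U_a)\le\frac12\ln N$. The expectation in Lemma 2 is thus at least $N^{1/2-o(1)}$. W.h.p. some data point $x\in\Pi_a$ is alone in $U_a$.

Suppose that $y\in Q$ has $\rho(S(y,|x-y|)\cap Q)\le T$. Then $|x-y|\le1$. Otherwise this disk would contain a disk through $x$ of radius slightly greater than 1, centered on the segment $xy$, whose part in the upper half plane lies in $Q$.

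If $|x-y|\le1/3$, then $S(y,|y-a|)\subset S(a,1)$, so $F(y-a)\le T$. If $1/3<|x-y|\le1$, then $F(y-a)\le(1+5K^{-2})^KT\le2T$. In both cases $y\in U_a$.

Every data point $y\ne x$ thus has $Np(y,x)>\lambda T$. By Lemma 1, $n(y,x)>2^K(\ln N)/(8C_0)$ for all of them. ∎

## VIII. Conclusions

In the ranges of $N$ and $K$ treated here, no constant multiple of the random graph estimate is a valid MNCA threshold. For the hypercube, the best possible threshold is asymptotic to (1), and its exponential growth comes from the identity $\int_0^\infty\varphi/\Phi=\ln2$. When the support is known only to be convex, order $2^K\ln N$ is both necessary and sufficient. We have not determined the sharp constant in the latter result, or the exact constant for a cube of fixed dimension.
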